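\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[a4paper,left=1in,right=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}

\begin{document}

\title{A logarithmic threshold for the hydrodynamic limit of a two-species particle system with few moving particles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Klobusicky's two-species model of grain boundary coarsening, Species 1 drifts toward the origin and Species 2 is at rest. Every particle lost at the origin is replaced by converting a random particle of Species 2, so the number $m$ of moving particles is conserved. We ask how small $m$ can be, relative to the initial number $n$ of particles, if the kinetic equations are still to describe the system. For every initial configuration, we compare the normalized empirical measure of Species 1 with the kinetic solution having the same data, until either one runs out of Species 2. The probability that their Kolmogorov--Smirnov distance ever exceeds $\varepsilon$ is at most $(en/m)\exp(-cm\varepsilon^2)$, where $c$ is an absolute constant. For bounded, nondegenerate data we prove a similar bound for Species 2, and a matching lower bound on the order of the Species 1 error when $m/n$ is small. For such data, the hydrodynamic limit holds uniformly in time exactly when $m/\log n\to\infty$. The proof rests on a Bernstein inequality for disjoint samples drawn from one population by arbitrary stopping rules, and on a comparison of random walks sampled with and without replacement which remains valid beyond the birthday bound.
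\end{abstract}

\section{Introduction}

In a planar grain boundary network moving by curvature, the area of a cell with $s$ sides changes at a rate proportional to $s-6$ \cite{Mul}. Hexagons keep their area. In a network close to a honeycomb, coarsening is therefore carried by a small population of defects, which is replenished from the hexagons as cells vanish. Kinetic theories assign a density to each topological class, and one may ask how small a class can be before its density ceases to describe it.

Klobusicky, Menon and Pego \cite{KMP} introduced particle systems underlying such kinetic theories. Concentration around the hydrodynamic limit was proved for a model of one species by Klobusicky and Menon \cite{KM}, and for a model of two species by Klobusicky \cite{K}. In the latter, Species 1 moves at unit speed toward the origin of the half line while Species 2 is stationary. A particle arriving at the origin is deleted, and a uniformly chosen particle of Species 2 joins Species 1. The limiting densities solve
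\begin{equation}\label{pde}
\partial_t f_1-\partial_x f_1=\frac{f_1(0,t)}{N_2(t)}f_2,\qquad
\partial_t f_2=-\frac{f_1(0,t)}{N_2(t)}f_2,\qquad N_2(t)=\int_0^\infty f_2(x,t)\,dx.
\end{equation}
For fixed Lipschitz data of compact support, \cite[Theorem 4]{K} bounds the probability of a Kolmogorov--Smirnov error $\varepsilon$ by $C\varepsilon^{-2}\exp(-c\varepsilon^5n)$. The constants depend on the data, and the time interval ends strictly before $N_2$ vanishes.

A special feature of this model is that the number $m$ of moving particles never changes. In \cite{K} it is proportional to the initial number $n$ of particles, but it can be chosen freely. When $m\ll n$, the moving population is renewed about $n/m$ times before Species 2 runs out. How many particles must move for (\ref{pde}) to remain accurate throughout?

We show that the threshold is $\log n$. Let $\Delta_1$ be the largest Kolmogorov--Smirnov error of Species 1, normalized to unit mass, before Species 2 is exhausted in either the particle system or the kinetic solution with the same data. Our main result, Theorem \ref{main}, is that for all $m$, $n$ and initial positions,
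\begin{equation}\label{intro}
\prob(\Delta_1>\varepsilon)\le \frac{en}{m}\exp(-cm\varepsilon^2)
\end{equation}
with an absolute constant $c>0$. The error is thus at most of order $\min\{1,\sqrt{\log(en/m)/m}\}$. Theorem \ref{lower} shows that, when $m/n$ is small, this order is attained by every bounded, nondegenerate configuration.

There are two obstacles to (\ref{intro}). To describe them, call a \emph{line} the succession of moving particles that replace one another. First, the kinetic equations correspond to lines which sample Species 2 with replacement, whereas the true lines sample without replacement. A line makes about $n/m$ draws, so for $m\ll\sqrt n$ the two schemes can be almost mutually singular (Remark \ref{birthday}). For sums, the two schemes were compared by Kallenberg \cite{Kal}, and Zaitsev \cite{Z} proved a distribution-free bound for the related compound Poisson approximation. Neyman \cite{Ney} proved a renewal theorem for sampling without replacement when the steps are small compared with the level to be crossed. We need a quantitative bound on overshoots for every population and every level. We obtain it by joining two ideas from computer science: the rounding of monotone branching programs due to Meka and Zuckerman \cite{MZ}, and the streaming switching lemma \cite{JT,Din,SOS}, which says that an observer with little memory cannot tell the two schemes apart.

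Second, the lines compete for the same particles, and we need their joint fluctuations to have order $\sqrt m$ although about $n$ random choices are made. For disjoint samples of \emph{fixed} sizes, this follows from the permutation inequality of Carlen, Lieb and Loss \cite{CLL}, in the block form of Barthe, Cordero-Erausquin, Ledoux and Maurey \cite{BCLM}; see also \cite{BC}. Here the size of each sample depends on its content, and together the samples may use almost the whole population. Lemma \ref{bernstein} is a Bernstein inequality for this situation, valid for arbitrary stopping rules.

The model is also Graham's list scheduling \cite{Gra} of a fixed set of jobs, in random order, on $m$ machines. That process has been studied through its competitive ratio \cite{AJ}, and fluid limits for many servers are known when the job sizes are independent \cite{KR}. In this language, (\ref{intro}) describes the whole profile of machine loads for an arbitrary set of jobs. We know of no earlier result on the threshold for $m$.

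Section \ref{sec:model} defines the model, introduces an intermediate system of isolated lines, and states the results. Section \ref{sec:bias} compares isolated lines with the kinetic equations, and Section \ref{sec:fluct} compares them with the particle system. Section \ref{sec:two} treats Species 2 by means of a conservation law. The lower bound is proved in Section \ref{sec:lower}.

\section{Particle model and statement of results}\label{sec:model}

Unless stated otherwise, $C$ and $c$ are positive absolute constants which may change from line to line. For finite measures on the half line, $d_{KS}(\mu,\mu')=\sup_x|\mu([0,x])-\mu'([0,x])|$.

\subsection{The particle system and its kinetic equations}

Fix $m,N\ge1$ and put $n=m+N$. Species 1 starts at $y_1,\dots,y_m>0$ and Species 2 at $x_1,\dots,x_N>0$. Repeated positions are allowed. Let $\pi$ be a uniform random permutation of $[N]=\{1,\dots,N\}$. Species 1 moves left at unit speed. At the $j$th arrival at the origin, the arriving particle is removed and the particle at $x_{\pi_j}$ mutates into Species 1. The particle starting at $y_i$ belongs to line $i$, and a mutated particle joins the line of the particle it replaces. Simultaneous arrivals are handled in order of line number.

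Let $\tau$ be the time of the $N$th mutation. For $t<\tau$, let $nL^n(t)$ be the number of mutations in $[0,t]$, and let $\mu^n_j(t)$ give mass $1/n$ to each particle of Species $j$ after these mutations.

Equations (\ref{pde}) are solved in \cite[Theorem 1]{K} by renewal theory. The formulas make sense for atomic data, and we take them as the definition of the kinetic solution. Put
\[
\nu=\frac1N\sum_{l=1}^N\delta_{x_l},\qquad U=\sum_{j\ge0}\nu^{*j},\qquad
L(t)=\frac1n\sum_{i=1}^mU([0,t-y_i]),\qquad T=\inf\{t:L(t)\ge N/n\},
\]
where terms with $y_i>t$ vanish. Then $0<T<\infty$. For $t<T$ and Borel $B\subset(0,\infty)$, the solution with initial data $\mu^n(0)$ is
\begin{equation}\label{kinetic}
\mu_1(t,B)=\mu_1^n(0,t+B)+\int_{[0,t]}\nu(t-s+B)\,dL(s),\qquad
\mu_2(t)=\Big(\frac Nn-L(t)\Big)\nu.
\end{equation}
Let $W_j$ be a random walk with $W_0=0$ and independent steps of law $\nu$. Decomposing according to the first passage above $t$ gives
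\begin{equation}\label{overshoot}
n\mu_1(t,(0,x])=\sum_{i=1}^m\prob\big(y_i+W_j\in(t,t+x]\text{ for some }j\ge0\big).
\end{equation}
In particular, $\mu_1(t)$ has mass $m/n$, as does $\mu_1^n(t)$. We will use the subadditivity of the renewal measure: $U(s+I)\le U(I)$ if $s\ge0$ and $I$ is an interval with least element $0$.

\subsection{Isolated lines}

Between the particle system and (\ref{kinetic}) we place a system in which each line samples without replacement but has all of Species 2 to itself. Let $S_j=x_{\pi_1}+\dots+x_{\pi_j}$, and set
\[
F_i(t)=\min\{y_i+S_j:\ 0\le j\le N,\ y_i+S_j>t\},\qquad \min\emptyset=\infty.
\]
Define a deterministic measure $\tilde\mu_1(t)$ on $(0,\infty)$ by
\begin{equation}\label{isolated}
n\tilde\mu_1(t,(0,x])=\sum_{i=1}^m\prob(F_i(t)\le t+x).
\end{equation}
This is (\ref{overshoot}) with $S$ in place of $W$.

\subsection{Main results: concentration and the logarithmic threshold}

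The first two theorems compare isolated lines with the kinetic solution and with the particle system. Both hold for every initial configuration.

\begin{theorem}\label{bias}
For all $t<T$,
\[
n\,d_{KS}(\tilde\mu_1(t),\mu_1(t))\le C\sqrt{m\log(en/m)}.
\]
\end{theorem}

\begin{theorem}\label{fluct}
For all $\lambda\ge0$,
\[
\prob\Big(\sup_{t<T\wedge\tau}n\,d_{KS}(\mu_1^n(t),\tilde\mu_1(t))>C\sqrt{m(\log(en/m)+\lambda)}\Big)\le e^{-\lambda}.
\]
\end{theorem}

We measure the errors of the two species by
\[
\Delta_1=\frac nm\sup_{t<T\wedge\tau}d_{KS}(\mu_1^n(t),\mu_1(t)),\qquad
\Delta_2=\sup_{t<T\wedge\tau}d_{KS}(\mu_2^n(t),\mu_2(t)).
\]
The factor $n/m$ normalizes Species 1 to unit mass. Without it, the error would be trivially small for $m\ll n$.

\begin{theorem}\label{main}
For every initial configuration and every $\varepsilon>0$,
\[
\prob(\Delta_1>\varepsilon)\le\frac{en}{m}\exp(-cm\varepsilon^2).
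\]
\end{theorem}

\begin{proof}
By Theorems \ref{bias} and \ref{fluct}, $\Delta_1\le C\sqrt{(\log(en/m)+\lambda)/m}$ with probability at least $1-e^{-\lambda}$. Take $\lambda=m\varepsilon^2/C^2-\log(en/m)$ and $c=C^{-2}$. If this $\lambda$ is negative, the claimed bound exceeds one.
\end{proof}

The estimate for Species 2 involves one parameter of the data,
\[
A=\frac mnU([0,T)).
\]
If at least half of the $y_i$ are at most $T/2$, then $A\le4$. Indeed, by subadditivity,
\begin{equation}\label{Abound}
N\ge\sum_iU([0,T-y_i))\ge\frac m2U([0,T/2))\ge\frac m4U([0,T)).
\end{equation}

\begin{theorem}\label{two}
For every initial configuration and every $\varepsilon>0$,
\[
\prob\big(\Delta_2>(1+A)\varepsilon\big)\le\frac{Cn}{m}\exp(-cm\varepsilon^2).
\]
\end{theorem}

For $\rho\in(0,1/2]$ and an integer $R\ge2$, call a configuration \emph{$(\rho,R)$-nondegenerate} if there are $0<a\le b$ such that
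\begin{equation}\label{nondeg}
\max_iy_i\le Ra,\quad \max_lx_l\le Ra,\quad \#\{l:a\le x_l\le b\}\ge\rho N,\quad\#\{l:x_l\ge a+b\}\ge\rho N.
\end{equation}
For example, if the two species are placed at the quantiles of two fixed, compactly supported probability densities, then (\ref{nondeg}) holds with fixed $\rho,R$ for all $m$ and all large $N$.

\begin{theorem}\label{lower}
There is $c_0=c_0(\rho,R)>0$ such that every $(\rho,R)$-nondegenerate configuration with $m\le\rho N/(2R)$ satisfies
\[
\prob\left(\Delta_1\ge c_0\min\Big\{1,\sqrt{\frac{\log(en/m)}m}\Big\}\right)\ge1-\exp\big(-c_0\sqrt{n/m}\big).
\]
\end{theorem}

\begin{cor}\label{threshold}
Fix $\rho$ and $R$. Along a sequence of $(\rho,R)$-nondegenerate configurations with $n\to\infty$, we have $\Delta_1+\Delta_2\to0$ in probability if and only if $m/\log n\to\infty$.
\end{cor}

\begin{proof}
A step of $W$ has length at least $a$ with probability at least $2\rho$. Waiting for $j$ such steps shows that
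\begin{equation}\label{Ubound}
U([0,ja))\le j/(2\rho),\qquad j=1,2,\dots.
\end{equation}
Hence $A\le R/\rho$ if $T<2Ra$, while $A\le4$ by (\ref{Abound}) otherwise. Sufficiency now follows from Theorems \ref{main} and \ref{two}. If $m=O(\log n)$ along a subsequence, then Theorem \ref{lower} keeps $\Delta_1$ bounded away from zero along it, with probability tending to one.
\end{proof}

\begin{remark}
At most $m$ mutations occur at one instant, and the jumps of $L$ are at most $m/n$. Just before $T\wedge\tau$, the mass of Species 2 is therefore at most $m/n+\Delta_2$ in both systems. In Corollary \ref{threshold} with $\log n\ll m\ll n$, the convergence thus covers all but a vanishing fraction of the mutations.
\end{remark}

\begin{remark}
In the setting of \cite{K}, the empirical data are within $O(1/n)$ in $d_{KS}$ of fixed data, in which we suppose that both species have positive mass. Let $\nu^\circ,U^\circ$ correspond to the fixed data. The identity $U-U^\circ=U*(\nu-\nu^\circ)*U^\circ$ shows that the two solutions (\ref{kinetic}) differ by $O(1/n)$ in $d_{KS}$ on bounded time intervals, and that $A$ stays bounded. Up to time $\tau$, Theorems \ref{main} and \ref{two} then replace the bound of \cite[Theorem 4]{K} by $C\exp(-cn\varepsilon^2)$, with constants depending on the data. Lipschitz continuity and compact support are not needed.
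\end{remark}

\begin{remark}
The parameter $A$ cannot be dropped from Theorem \ref{two}. Take $m=N$, $y_1=1$ and all other $y_i=3$. Put two particles of Species 2 at $3$ and the rest at $1/N$. Then $2<T\wedge\tau$, and $nL^n(2)$ is the place in $\pi$ of the first of the two large particles. This fluctuates on the scale $n$.
\end{remark}

\begin{remark}\label{birthday}
The intervals in $d_{KS}$ cannot be replaced by an arbitrary deterministic Borel set. Let all $y_i=1$, let the $x_l\in[1,2]$ be rationally independent, and let $m=o(\sqrt n)$. By time $t=N/(2m)<T\wedge\tau$, each line has made at least $(t-1)/2\gg\sqrt N$ draws, and its position determines how often each $x_l$ was drawn. Independent draws contain a repetition with probability tending to one. So a fraction $1-o(1)$ of the mass of $\mu_1(t)$ lies in a set which no particle can occupy at time $t$.
\end{remark}

\section{Comparison of kinetic equations and isolated lines}\label{sec:bias}

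We call the elements of $[N]$ \emph{cards}. A \emph{word} is a finite, possibly empty, sequence of distinct cards. For a word $h$ of length $|h|$, let
\[
w(h)=\frac{(N-|h|)!}{N!}
\]
be the probability that $\pi$ begins with $h$, and let $u_h$ be the uniform law on the cards not in $h$. A set of words is \emph{prefix-free} if none of them is a prefix of another.

We write $D(Q\|P)$ for relative entropy. We use its chain rule and joint convexity, data processing, Pinsker's inequality, and
\begin{equation}\label{variational}
\E_Qf\le D(Q\|P)+\log\E_Pe^f.
\end{equation}
We also use Maclaurin's inequality: the expected product of $j$ numbers sampled without replacement from a nonnegative list is at most the $j$th power of the mean of the list.

\subsection{Two estimates for sampling without replacement}

\begin{lemma}\label{tail}
Let $s\ge0$ and $k=U([0,s])$. Then $\prob(W_j\le s)$, and for $j\le N$ also $\prob(S_j\le s)$, are at most $e(1-\frac3{5k})^j$. In particular, $\sum_{j=0}^N\prob(S_j\le s)\le5k$.
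\end{lemma}

\begin{proof}
The case $s=0$ is trivial. For $s>0$ put $\beta=1-\int e^{-x/s}\nu(dx)$. By Markov's inequality, together with Maclaurin's in the case of $S$, both probabilities are at most $e(1-\beta)^j$. By subadditivity,
\[
\frac1\beta=\int e^{-y/s}\,U(dy)\le\sum_{i\ge0}e^{-i}\,U([is,(i+1)s])\le\frac k{1-e^{-1}}\le\frac{5k}3.\qedhere
\]
\end{proof}

The next lemma says that conditioning cannot much distort the average composition of the undrawn cards while half of them remain. For a fixed number of draws it is the entropic independence of a uniform random subset, and the use of the generating polynomial follows \cite{AJKPV}. Section \ref{sec:fluct} requires the following version with a random number of draws.

\begin{lemma}\label{deck}
Let $h$ be a word and $\Omega$ a prefix-free set such that, for each $\sigma\in\Omega$, the concatenation $\sigma h$ is a word of length at most $N/2$. Let $B$ be the event that $\pi$ begins with one of these concatenations, and on $B$ denote it by $\omega$. For an event $\cE$ with $\prob(B\cap\cE)>0$, put $r=\E[u_\omega\mid B\cap\cE]$. Then $r\le2u_h$ and
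\[
D(r\|u_h)\le\frac2N\log\frac{w(h)}{\prob(B\cap\cE)}.
\]
\end{lemma}

\begin{proof}
The first claim holds because $u_\omega\le2u_h$. Put $z_l=r(l)/u_h(l)$ for cards $l$ not in $h$. These numbers have mean one. Let $p=\lceil N/2\rceil$, and let $G(\omega)$ be the expected product of the $z_l$ over $p$ cards sampled without replacement from those not in $\omega$. Jensen's inequality gives $\log G(\omega)\ge p\sum_lu_\omega(l)\log z_l$. Averaging and using Jensen's inequality again,
\[
pD(r\|u_h)\le\E[\log G(\omega)\mid B\cap\cE]\le\log\frac{\E[G(\omega)\one_B]}{\prob(B\cap\cE)}.
\]
It remains to show that $\E[G(\omega)\one_B]\le w(h)$. Below, $d$ runs over words of length $p$, and sums are restricted to concatenations which are words. Since $w$ depends only on length and $\Omega$ is prefix-free,
\[
\E[G(\omega)\one_B]=\sum_d\sum_{\sigma\in\Omega}w(\sigma hd)\prod_{l\in d}z_l
=\sum_d\sum_{\sigma\in\Omega}w(hd\sigma)\prod_{l\in d}z_l
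\le\sum_dw(hd)\prod_{l\in d}z_l.
\]
The last sum is at most $w(h)$ by Maclaurin's inequality.
\end{proof}

\subsection{Hitting probabilities beyond the birthday bound}

Fix $0\le s\le s'$ and let $k=U([0,s])$. To decide exactly whether a walk visits $(s,s']$ we must remember its position, and Remark \ref{birthday} shows that the position can encode every card drawn. We first show that $O(\log N)$ bits are almost always enough. The rounding is that of \cite[Lemma 2.7]{MZ}, carried out for all numbers of steps at once.

A \emph{program} reads at most $J=\lfloor N/2\rfloor$ cards, repetitions allowed. It has a fixed initial state, and its state after step $j$ is a function of $j$, the previous state and the $j$th card. By step $J$ it enters one of three absorbing states: \emph{yes}, \emph{no} or \emph{undecided}. All other states are called \emph{running}.

\begin{lemma}\label{program}
For $N\ge2$ there is a program with the following properties.
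\begin{enumerate}
\item[(a)] There are at most $5N^9$ pairs consisting of a step and a running state at that step.
\item[(b)] While it is running, the sum of the values $x_l$ of the cards read is at most $s$.
\item[(c)] For every input, the answer yes implies that the partial sums of these values visit $(s,s']$, and the answer no implies that they never do.
\item[(d)] For independent uniform cards, the answer is undecided with probability at most $3k/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function
\[
\Psi(y)=\sum_{j=0}^J\big(\prob(y+W_j\le s)+\prob(y+W_j\le s')\big)
\]
is nonincreasing with values in $[0,2N]$. The level sets of $\lfloor N^3\Psi\rfloor$ divide the real line into at most $2N^4+1$ intervals, which we call cells. Every term of $\Psi$ is nonincreasing, so it varies by at most $N^{-3}$ on each cell.

Let $\Gamma_j$ be the finite support of $W_j$. Given cards $l_1,\dots,l_J$, put $V_0^-=V_0^+=0$. Let $V_j^-$ be the least point of $\Gamma_j$ in the cell of $V^-_{j-1}+x_{l_j}$, and let $V_j^+$ be the greatest point of $\Gamma_j$ in the cell of $V^+_{j-1}+x_{l_j}$. By induction these exist and
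\[
V_j^-\le x_{l_1}+\dots+x_{l_j}\le V_j^+.
\]
The running state is $(V_j^-,V_j^+)$. The program stops at the first $j$ with $V_j^+>s$, or at $j=J$ if there is none. It answers yes if $s<V_j^-\le V_j^+\le s'$, no if $V_j^->s'$, and undecided otherwise. Properties (b) and (c) are immediate, and (a) holds since $J(2N^4+1)^2\le5N^9$.

For (d), let the cards be independent and uniform. Fix $j\le J$ and $b\in\{s,s'\}$, and put $g_i(y)=\prob(y+W_{j-i}\le b)$. Then $\E g_i(V^\pm_{i-1}+x_{l_i})=\E g_{i-1}(V^\pm_{i-1})$, and rounding changes the value of $g_i$ by at most $N^{-3}$. Summing over $1\le i\le j$ gives $|\prob(V_j^\pm\le b)-\prob(W_j\le b)|\le JN^{-3}$. Therefore
\[
\prob(V_j^-\le b<V_j^+)\le2JN^{-3}.
\]
The union of these events over $1\le j\le J$ and $b$ has probability at most $4J^2N^{-3}\le1/N$. Outside this union, the answer is undecided only if the true sum after $J$ steps is at most $s$. That has probability $\prob(W_J\le s)\le k/(J+1)\le2k/N$. Since $k\ge1$, (d) follows.
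\end{proof}

\begin{lemma}\label{hit}
For all $x_1,\dots,x_N>0$ and $0\le s\le s'$, with $k=U([0,s])$,
\[
\big|\prob(S\text{ visits }(s,s'])-\prob(W\text{ visits }(s,s'])\big|\le C\sqrt{\frac{k\log(2k)}N}.
\]
\end{lemma}

\begin{proof}
The claim is trivial for $k\ge N$. Suppose next that $k\le N^{1/3}$. Construct $\pi$ by deleting repetitions from a sequence of independent uniform cards. The two walks agree up to and including the first passage above $s$, unless a card is repeated by then. By Lemma \ref{tail}, this has probability at most
\[
\sum_{j\ge0}\prob(W_j\le s)\frac jN\le\frac{Ck^2}N\le C\sqrt{\frac kN}.
\]

Now let $N^{1/3}<k<N$. We apply to the program of Lemma \ref{program} a version of the information-theoretic argument of \cite{SOS}, with the running time replaced by its expectation. Let $Q_j$ be the law of the state at step $j$ when the input is $\pi$, and $P_j$ its law for independent input. Let $\xi$ be a running state with $Q_j(\xi)>0$, and let $r_{j,\xi}$ be the conditional law of $\pi_{j+1}$ given that the state at step $j$ is $\xi$. Apply Lemma \ref{deck} with $h$ empty, $\cE$ the sure event, and $\Omega$ the set of words of length $j$ leading to $\xi$. It gives
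\[
D(r_{j,\xi}\|u_\emptyset)\le\frac2N\log\frac1{Q_j(\xi)}.
\]
Absorbing states evolve in the same way under both inputs. Hence the chain rule and data processing give
\[
D(Q_{j+1}\|P_{j+1})\le D(Q_j\|P_j)+\sum_{\xi\text{ running}}Q_j(\xi)\,D(r_{j,\xi}\|u_\emptyset).
\]
By property (b) and Lemma \ref{tail}, the sum of $Q_j(\xi)$ over all $j$ and all running $\xi$ is at most $5k$. By (a), it has at most $M=5N^9$ terms. Using $q\log(1/q)\le q\log M+1/M$ and $N<k^3$, we obtain
\[
D(Q_J\|P_J)\le\frac2N(5k\log M+1)\le\frac{Ck\log(2k)}N.
\]
By Pinsker's inequality, the total variation distance $\delta$ between $Q_J$ and $P_J$ is at most $C\sqrt{k\log(2k)/N}$. By (c) and (d),
\[
\prob(S\text{ visits }(s,s'])\ge Q_J(\text{yes})\ge P_J(\text{yes})-\delta\ge\prob(W\text{ visits }(s,s'])-\frac{3k}N-\delta.
\]
The same argument for the answer no gives the opposite bound. As $k/N\le\sqrt{k/N}$, the lemma follows.
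\end{proof}

\subsection{Proof of Theorem \ref{bias}}

Fix $t<T$ and put $k_i=U([0,t-y_i])$, so that $\sum_ik_i=nL(t)<N$. Lines with $y_i>t$ have $k_i=0$ and contribute equally to (\ref{overshoot}) and (\ref{isolated}). To the others we apply Lemma \ref{hit} with $s=t-y_i$ and $s'=s+x$. By the Cauchy--Schwarz inequality and concavity of the logarithm,
\[
n\,d_{KS}(\tilde\mu_1(t),\mu_1(t))\le C\sum_{i=1}^m\sqrt{\frac{k_i}N\log(2+2k_i)}
\le C\Big(\sum_{i=1}^m\log(2+2k_i)\Big)^{1/2}\le C\sqrt{m\log(2n/m)}.
\]
This proves Theorem \ref{bias}. \qed

\section{Comparison of particle system and isolated lines}\label{sec:fluct}

\subsection{Hands and stopping rules}

A \emph{stopping rule} is a set $\cR$ of words such that each permutation of $[N]$ has exactly one prefix in $\cR$. Such a set is prefix-free, and $w$ is a probability measure on it. It describes a player who draws from a shuffled deck until the cards in hand form a word of $\cR$.

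Given rules $\cR_1,\dots,\cR_m$, write $P_i$ for the law $w$ on $\cR_i$ and $\E_i$ for its expectation. On tuples of pairwise disjoint words $h_i\in\cR_i$, define the measure
\[
\mathbf W(h_1,\dots,h_m)=w(h_1h_2\cdots h_m).
\]
This is the probability of obtaining these hands when the players draw from $\pi$ in turn, each completing a hand before the next begins. The total mass can be less than one, since the deck may run out. As $w$ depends only on length, $\mathbf W$ does not depend on the order of the players.

Let $\cR_i(t)$ be the rule which stops as soon as $y_i$ plus the sum of the values drawn exceeds $t$, or when all $N$ cards have been drawn. For $t<T$, Lemma \ref{tail} shows that these rules satisfy
\begin{equation}\label{length}
\sum_{i=1}^m\E_i|h|=\sum_{i=1}^m\sum_{j<N}\prob(y_i+S_j\le t)\le5nL(t)\le5N.
\end{equation}
In the particle system, let $H_i(t)$ be the word of cards taken by line $i$ up to time $t$. On $\{t<\tau\}$ these words are disjoint and $H_i(t)\in\cR_i(t)$. The following is an abelian property of the kind used in \cite{DF}.

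\begin{lemma}\label{abelian}
For each fixed $t$ and all disjoint $h_i\in\cR_i(t)$,
\[
\prob\big(t<\tau,\ H_i(t)=h_i\text{ for all }i\big)\le\mathbf W(h_1,\dots,h_m).
\]
\end{lemma}

\begin{proof}
The word $h_i$ determines the times at which line $i$ took its cards. Together with the rule for ties, the hands therefore determine the first $\sum_i|h_i|$ entries of $\pi$.
\end{proof}

\subsection{A Bernstein inequality for hands}

\begin{lemma}\label{bernstein}
Let $\cR_1,\dots,\cR_m$ be any stopping rules and let $\phi_i:\cR_i\to[-1,1]$. Suppose that $v>0$ and $\lambda\ge1$ satisfy
\[
\sum_i\E_i\phi_i^2\le v,\qquad\sum_i\E_i|h|\le\lambda N.
\]
Then
\[
\mathbf W\Big(\Big|\sum_{i=1}^m\big(\phi_i(h_i)-\E_i\phi_i\big)\Big|\ge20\sqrt{v\lambda}+42\lambda\Big)\le4e^{-\lambda}.
\]
\end{lemma}

\begin{proof}
Put $\psi_i=\phi_i-\E_i\phi_i$, $\theta=\min\{1/2,\sqrt{\lambda/v}\}$ and $\alpha=10\lambda/\theta$. Then $2\alpha+2\le20\sqrt{v\lambda}+42\lambda$. Since $|\theta\psi_i|\le1$ and $e^z\le1+z+z^2$ for $|z|\le1$,
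\begin{equation}\label{mgf}
\sum_i\log\E_ie^{\theta\psi_i}\le\theta^2v\le\lambda.
\end{equation}

\emph{Step 1: reduction to half of the deck.}
Suppose that disjoint hands satisfy $\sum_i\psi_i(h_i)\ge2\alpha+2$. Let $i_0$ be the first index with $\sum_{i\le i_0}|h_i|>N/2$, or $i_0=m$ if there is none. The players before $i_0$ hold at most $N/2$ cards in total, and so do the players after $i_0$. As $\psi_{i_0}\le2$, the sum of the $\psi_i$ over one of these two groups is at least $\alpha$.

Let the players draw hands $H_1,H_2,\dots$ from $\pi$ in turn. Let $\cE$ be the event that, for some $I$, the first $I$ hands are completed and
\[
\sum_{i\le I}|H_i|\le N/2,\qquad\sum_{i\le I}\psi_i(H_i)\ge\alpha.
\]
It suffices to prove $\prob(\cE)\le e^{-\lambda}$, because the same bound then applies with the order of the players reversed, and with $-\psi_i$ in place of $\psi_i$.

Assume that $\prob(\cE)=e^{-\eta}>0$. As in Marton's method \cite{Mar}, we study $Q=\prob(\,\cdot\mid\cE)$, which has $D(Q\|\prob)=\eta$. On $\cE$, let $I$ be the least admissible index. Let $Q_i$ be the law of $H_i$ under $Q(\,\cdot\mid I\ge i)$. Here and below, terms of weight zero are omitted. We will prove
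\begin{equation}\label{subadd}
\sum_iQ(I\ge i)\,D(Q_i\|P_i)\le6\eta+3\lambda.
\end{equation}
Given this, (\ref{variational}) and (\ref{mgf}) yield
\[
10\lambda=\theta\alpha\le\sum_iQ(I\ge i)\,\E_{Q_i}[\theta\psi_i]\le6\eta+4\lambda,
\]
so that $\eta\ge\lambda$, as required.

\emph{Step 2: decomposition into single draws.}
Let $\cR_i^\circ$ be the set of proper prefixes of words in $\cR_i$. For $h\in\cR_i^\circ$, consider the words
\begin{equation}\label{words}
\omega=h_1\cdots h_{i-1}h\quad\text{with}\quad|\omega|+1\le N/2,\quad h_j\in\cR_j\ \text{ and }\ \sum_{j'\le j}\psi_{j'}(h_{j'})<\alpha\ \text{ for all }j<i.
\end{equation}
Let $B_{i,h}$ be the event that $\pi$ begins with one of them. The initial parts $h_1\cdots h_{i-1}$ form a prefix-free set, so Lemma \ref{deck} applies to $B_{i,h}$. Reading a word from the left shows that it has the form (\ref{words}) for at most one pair $(i,h)$. This gives the first of the bounds
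\begin{equation}\label{sums}
\sum_{i,h}Q(B_{i,h})\le\frac N2,\qquad\sum_{i,h}w(h)=\sum_i\E_i|h|\le\lambda N,
\end{equation}
where the sums run over $i\le m$ and $h\in\cR_i^\circ$.

On $\cE$, the event $B_{i,h}$ occurs exactly when $I\ge i$ and $h$ is a proper prefix of $H_i$. Let $q_{i,h}$ be the law, under $Q(\,\cdot\mid B_{i,h})$, of the card which follows $\omega$. The chain rule for $Q_i$ reads
\begin{equation}\label{chain}
Q(I\ge i)\,D(Q_i\|P_i)=\sum_{h\in\cR_i^\circ}Q(B_{i,h})\,D(q_{i,h}\|u_h).
\end{equation}

\emph{Step 3: the two sources of bias.}
A draw under $Q$ may be biased relative to the undrawn cards, and the undrawn cards may themselves be atypical. To separate these effects, put $r_{i,h}=\E_Q[u_\omega\mid B_{i,h}]$. Drop the subscripts for a moment and let $z=r/u_h$, which lies in $[0,2]$ by Lemma \ref{deck}. On this interval $(z-1)^2\le4(z\log z-z+1)$. Hence
\[
\log\E_rz=\log\big(1+\E_{u_h}(z-1)^2\big)\le4D(r\|u_h).
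\]
By (\ref{variational}),
\begin{equation}\label{triangle}
D(q\|u_h)=D(q\|r)+\E_q\log z\le2D(q\|r)+4D(r\|u_h).
\end{equation}

For a word $\omega$ of length less than $N$, let $Q[\omega]$ be the $Q$-probability that $\pi$ begins with $\omega$, and let $q_\omega$ be the conditional law under $Q$ of the next card. Then $q_{i,h}=\E_Q[q_\omega\mid B_{i,h}]$. Each word belongs to at most one pair $(i,h)$, so joint convexity and the chain rule for $Q$ give
\begin{equation}\label{first}
\sum_{i,h}Q(B_{i,h})\,D(q_{i,h}\|r_{i,h})\le\sum_\omega Q[\omega]\,D(q_\omega\|u_\omega)=\eta.
\end{equation}
Next, $\prob(B_{i,h}\cap\cE)=e^{-\eta}Q(B_{i,h})$. Lemma \ref{deck}, the inequality $x\log(y/x)\le y/e$, and (\ref{sums}) give
\begin{equation}\label{second}
\sum_{i,h}Q(B_{i,h})\,D(r_{i,h}\|u_h)\le\frac2N\sum_{i,h}Q(B_{i,h})\Big(\eta+\log\frac{w(h)}{Q(B_{i,h})}\Big)\le\eta+\frac{2\lambda}e.
\end{equation}
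By (\ref{chain})--(\ref{second}), the left side of (\ref{subadd}) is at most $6\eta+8\lambda/e\le6\eta+3\lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{fluct}}

We use chaining with brackets. All times are rounded downward, so that Lemma \ref{abelian} is only needed before $\tau$.

Put $\gamma=\log(en/m)+\lambda\ge1$. We may assume $\gamma\le m$, since the supremum in the theorem is at most $m$. By monotone convergence, it is enough to treat times $t\le t_*$ for a fixed $t_*<T$.

Define $\phi_i^{t,t'}=\one\{F_i(t)\le t'\}$. Since $F_i(t)$ is determined by the prefix of $\pi$ in $\cR_i(t)$, we may regard $\phi_i^{t,t'}$ as a function on $\cR_i(s)$ for any $s\ge t$. Its expectation does not depend on $s$. For a family $\phi=(\phi_i)$ of functions on the rules $\cR_i(s)$, put
\[
Z(\phi)=\sum_i\big(\phi_i(H_i(s))-\E_i\phi_i\big)\qquad\text{on }\{s<\tau\}.
\]
For $t<\tau$ we have $n\mu_1^n(t,(0,x])-n\tilde\mu_1(t,(0,x])=Z(\phi^{t,t+x})$.

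Let $K_i$ be the length of the prefix of $\pi$ in $\cR_i(t_*)$, and set
\[
\Lambda=\sum_{i=1}^m\E\sum_{j=0}^{K_i}\delta_{y_i+S_j}.
\]
By (\ref{length}), this measure has mass at most $m+5N\le5n$. For each integer $a\ge0$, partition $[0,\infty)$ into the level sets of $s\mapsto\lfloor2^a\Lambda([0,s])/m\rfloor$. These partitions are nested. The $a$th consists of at most $6\cdot2^an/m$ intervals, each containing its left endpoint. Let $t_a$ be the left endpoint of the interval containing $t$, and let $J_a(t)$ be that interval with $t_a$ removed. Then $\Lambda(J_a(t))\le2^{-a}m$.

For $t\le t_*$ and $t'\ge t$, define
\[
\chi_i^a=\one\{F_i(t_a)\in J_a(t)\cup J_a(t')\}.
\]
When finite, $F_i(t_a)$ is one of the points counted by $\Lambda$, so $\sum_i\E_i\chi_i^a\le2^{1-a}m$. Moreover,
\begin{equation}\label{bracket}
|\phi_i^{s,s'}-\phi_i^{t_a,t'_a}|\le\chi_i^a\qquad\text{for }s\in[t_a,t],\ s'\in[t_a',t'].
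\end{equation}
Indeed, either $F_i(t_a)\in(t_a,s]$, or $F_i(s)=F_i(t_a)$ and the difference is $\one\{t_a'<F_i(t_a)\le s'\}$.

Let $b\ge0$ be the integer with $\gamma\le2^{-b}m<2\gamma$. We use three kinds of families, listed with a level and an admissible value of $v$:
\[
\begin{array}{lll}
\phi^{t_0,t_0'},&\text{level }0,&v=m;\\[2pt]
\phi^{t_a,t_a'}-\phi^{t_{a-1},t'_{a-1}},\quad&\text{level }a=1,\dots,b,\quad&v=2^{2-a}m;\\[2pt]
\chi^b,&\text{level }b,&v=2^{1-b}m.
\end{array}
\]
A family of level $a$ is determined by its kind and by $(t_a,t_a')$, and is defined on the rules $\cR_i(t_a)$. As $t$ and $t'$ vary, there are at most $2(6\cdot2^an/m)^2$ families of level $a$. Apply Lemmas \ref{abelian} and \ref{bernstein} to each, with $10(\gamma+a)$ in place of $\lambda$, as (\ref{length}) permits. Outside an event of probability at most
\[
\sum_{a\ge0}288\cdot4^a(n/m)^2e^{-10(\gamma+a)}\le40e^{-8\gamma}\le e^{-\lambda},
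\]
every family of level $a$ with $t_a<\tau$ satisfies
\[
|Z|\le C\big(\sqrt{2^{-a}m(\gamma+a)}+\gamma+a\big).
\]

Suppose that these bounds hold, and let $t\le t_*$ with $t<\tau$. Then $t_a<\tau$ for all $a$. By (\ref{bracket}),
\[
|Z(\phi^{t,t'}-\phi^{t_b,t_b'})|\le|Z(\chi^b)|+2\sum_i\E_i\chi_i^b\le|Z(\chi^b)|+8\gamma.
\]
Summing over the levels gives
\[
|Z(\phi^{t,t'})|\le C\sum_{a=0}^b\big(\sqrt{2^{-a}m(\gamma+a)}+\gamma+a\big)\le C\sqrt{m\gamma}+C\gamma(b+1)^2.
\]
Finally, $(b+1)^2\le C2^{b/2}\le C\sqrt{m/\gamma}$. The right side is thus at most $C\sqrt{m\gamma}$, which proves Theorem \ref{fluct}. \qed

\section{Proof of Theorem \ref{two}}\label{sec:two}

We recover the number of mutations from the first moment of Species 1. Since $\Delta_2\le1$, we may assume $\varepsilon\le1$.

Consider the truncated system with data $y_i'=y_i\wedge T$ and $x_l'=x_l\wedge T$, driven by the same $\pi$, and mark its quantities with a prime. Truncation affects neither the mutations before time $T$ nor the function $L$ on $[0,T)$. In particular, $T'\wedge\tau'\ge T\wedge\tau$. Let $\bar x$ be the mean of the $x_l'$, and put $k=U([0,T))=An/m$. Wald's identity, at the first time that the truncated walk reaches $T$, gives $k\bar x\ge T$.

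For $t<T\wedge\tau$,
\begin{align*}
n\int x\,(\mu_1^n)'(t,dx)&=\sum_iy_i'-mt+\sum_{j\le nL^n(t)}x'_{\pi_j},\\
n\int x\,\mu_1'(t,dx)&=\sum_iy_i'-mt+nL(t)\,\bar x.
\end{align*}
The first identity is a sum over lines, and the second is Wald's identity for the walks in (\ref{overshoot}). The two measures have equal mass and are supported in $[0,T]$, so the left sides differ by at most $Tm\Delta_1'$. Define
\[
Z_1=\max_{j\le N}d_{KS}\Big(\sum_{i\le j}\delta_{x_{\pi_i}},\,j\nu\Big),\qquad
Z_2=\max_{j\le N}\Big|\sum_{i\le j}\Big(\frac{x'_{\pi_i}}{\bar x}-1\Big)\Big|.
\]
Subtracting the identities and dividing by $\bar x$ gives $n|L^n(t)-L(t)|\le km\Delta_1'+Z_2$. Comparing $n\mu_2^n(t)=N\nu-\sum_{j\le nL^n(t)}\delta_{x_{\pi_j}}$ with (\ref{kinetic}), we conclude that
\begin{equation}\label{delta2}
\Delta_2\le A\Delta_1'+(Z_1+Z_2)/n.
\end{equation}

The bounds on $Z_1$ and $Z_2$ follow from arguments of Hoeffding \cite{Hoe} and Serfling \cite{Ser}. Each has the form $Z=\max_j\|\Sigma_j\|$, where $\Sigma_j=v_{\pi_1}+\dots+v_{\pi_j}$ and the $v_l$ are vectors in a finite-dimensional normed space with sum zero. Let $J=\lfloor N/2\rfloor$, and let $\Sigma^*$ be the sum of $J$ independent uniform draws from the $v_l$. Couple the two by deleting repetitions. Given the set of the first $J$ distinct cards, each of them has expected multiplicity one among the first $J$ draws. Thus $\Sigma_J$ is a conditional expectation of $\Sigma^*$. Also, $\Sigma_j/(N-j)$ is a martingale. Doob's inequality for $j\le J$, applied to $\pi$ and to its reversal, and then Jensen's inequality give
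\begin{equation}\label{doob}
\prob(Z\ge u)\le2e^{-\theta u/2}\,\E e^{\theta\|\Sigma_J\|}\le2e^{-\theta u/2}\,\E e^{\theta\|\Sigma^*\|},\qquad\theta,u>0.
\end{equation}

For $Z_1$, the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas} gives $\prob(\|\Sigma^*\|>u)\le2e^{-2u^2/N}$, and hence $\E e^{\theta\|\Sigma^*\|}\le Ce^{C\theta^2N}$. For $Z_2$, the numbers $x_l'/\bar x$ lie in $[0,k]$ and have mean one, so their variance is at most $k$. Hence $\E e^{\theta|\Sigma^*|}\le2e^{\theta^2Nk}$ for $\theta\le1/k$. Optimizing (\ref{doob}) yields
\[
\prob(Z_1\ge u)\le Ce^{-cu^2/N},\qquad
\prob(Z_2\ge u)\le4\exp\Big(-c\min\Big\{\frac{u^2}{Nk},\frac uk\Big\}\Big).
\]
For $u=(1+A)n\varepsilon/3$, both bounds are at most $Ce^{-cm\varepsilon^2}$, because $k=An/m$. Theorem \ref{main}, applied to the truncated system, bounds $\prob(\Delta_1'>\varepsilon/3)$. Together with (\ref{delta2}), this proves Theorem \ref{two}. \qed

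\section{Proof of Theorem \ref{lower}}\label{sec:lower}

We show that the system has on the order of $n/m$ opportunities to make a binomial fluctuation. The constants $c_1,c_2,C_1$ below depend only on $\rho$ and $R$.

With $a,b$ as in (\ref{nondeg}), call a card $l$ \emph{medium} if $a\le x_l\le b$, and \emph{large} if $x_l\ge a+b$. Divide time into \emph{windows} $(ja,(j+1)a]$, and group them into consecutive \emph{blocks} of $R$ windows. We use the first
\[
G=\Big\lfloor\frac{\rho N}{2Rm}\Big\rfloor\ge\frac{\rho n}{8Rm}
\]
blocks. In one window, a line takes at most one card of value at least $a$. Thus at most $GRm\le\rho N/2$ such cards are taken in these blocks, and at least $\rho N/2$ medium and $\rho N/2$ large cards remain undrawn throughout. In particular, $GRa<\tau$. By (\ref{Ubound}), $nL(GRa)\le mGR/(2\rho)\le N/4$, so $GRa<T$ as well.

Fix a block and condition on the history up to its start. All moving particles lie in $(0,Ra]$, so at least $g=\lceil m/R\rceil$ of them will reach the origin within a single window of the block. Choose the first such window, and condition further on the history up to its start. The undrawn cards are in uniform random order. The first $g$ of them will be drawn in this window. The last $g$ will not, since at least $\rho N\ge2g$ cards remain at its end.

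Pair the first $g$ undrawn cards with the last $g$, in order. Call a pair \emph{mixed} if it consists of a medium card and a large card, and let $B$ be the number of mixed pairs. Each pair is mixed with probability at least $\rho^2/2$. Since $B\le g$, we have $B\ge\rho^2g/4$ with probability at least $\rho^2/4$.

Now condition on all of $\pi$ except the orders within the mixed pairs. These orders are independent and uniform. A medium or large particle which mutates during the window does not reach the origin in that window. Exchanging the cards of a mixed pair therefore changes no mutation time in the window, and no other card drawn in it. At the end of the window, such a medium particle lies in $(0,b]$, whereas a large one lies in $(b,\infty)$. The number of moving particles in $(b,\infty)$ at that time is consequently
\[
Y=Y_0+\tfrac12(\epsilon_1+\dots+\epsilon_B),
\]
where $Y_0$ is fixed by the conditioning and the $\epsilon_j$ are independent symmetric signs.

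We use the standard consequence of Stirling's formula
\[
\prob(\epsilon_1+\dots+\epsilon_B\ge u)\ge c\exp(-Cu^2/B),\qquad0\le u\le B.
\]
Let $z$ be the value of $n\mu_1(t,(b,\infty))$ at the end of the window, and let $0<\varepsilon\le\rho^2/(8R)$. On $\{B\ge\rho^2g/4\}$ we have $2\varepsilon m\le B$. Whatever the sign of $Y_0-z$, symmetry shows that $|Y-z|\ge\varepsilon m$ with conditional probability at least $c\exp(-4C\varepsilon^2m^2/B)$. This event implies $\Delta_1\ge\varepsilon$, and it is determined by the history up to the end of the block.

Given the past, each block thus produces an error of at least $\varepsilon$ with probability at least $c_1\exp(-C_1m\varepsilon^2)$. It follows that
\[
\prob(\Delta_1<\varepsilon)\le\exp\big(-c_1Ge^{-C_1m\varepsilon^2}\big).
\]
Take $\varepsilon=c_2\min\{1,\sqrt{\log(en/m)/m}\}$, where $c_2\le\rho^2/(8R)$ and $C_1c_2^2\le1/2$. Then
\[
Ge^{-C_1m\varepsilon^2}\ge\frac{\rho}{8R\sqrt e}\sqrt{\frac nm},
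\]
and Theorem \ref{lower} follows. \qed

\end{document}
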